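\documentclass[pre,onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A polynomial-degree hierarchy for resolving minority communities in networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Small communities in a network can stay hidden after the large ones have been found. Li and Peel observed that spectral clustering resolves such \emph{minority communities} only once their own eigenvalue $\lambda$ of the signal matrix passes the Kesten--Stigum threshold, whereas belief propagation resolves them earlier. Here we measure the difficulty of this task by the degree of the polynomial estimator that it requires. We work in the sparse stochastic block model with $n$ nodes, fixed positive parameters and a common expected degree $d$. For any set of interchangeable communities, we prove that the required degree is $\Theta(\log n)$ when $\lambda^2>d$, and at least of order $\log^2 n$ when $\lambda^2<d$, however strong the other communities are. For every $k$, we then give assortative models with $k$ pairs of communities in which the $j$th pair requires degree exactly $\Theta(\log^j n)$. In the same models, $k$ rounds of spectral clustering with known parameters recover almost all of every community in polynomial time. Polynomials of logarithmic degree are the standard proxy for efficient estimation. Our results show that no fixed power of $\log n$ can play this role, even in block models of bounded average degree.
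\end{abstract}
\maketitle

\section{Introduction}
The communities of a real network are rarely of comparable size. A few large groups usually sit beside many small ones~\cite{leskovec}, and a method that finds the former may say nothing about the latter. It is therefore natural to ask whether resolving a small community is the same kind of computational problem as resolving a large one.

The usual setting for such questions is the stochastic block model (SBM)~\cite{holland}. Decelle et al.~\cite{decelle} predicted that efficient detection becomes possible at the Kesten--Stigum (KS) threshold, and algorithms that reach it are known~\cite{massoulie,mns,blm,abbesandon}. That threshold concerns only the strongest signal in the network. Li and Peel~\cite{lipeel} studied what happens above it. They attached a separate threshold to each eigenvalue of the signal matrix, and found numerically that clustering with the Bethe Hessian~\cite{saade} resolves minority communities when their eigenvalue passes its threshold. Related rigorous results on the Bethe Hessian are due to Dong and McKenzie~\cite{dm1,dm2}. Li and Peel also saw belief propagation resolve the minorities earlier, even when all communities have the same expected degree. This leaves open whether the eigenvalue threshold is a feature of one matrix or marks a real change in the difficulty of the problem.

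The main rigorous measure of such difficulty is the degree of the polynomial in the adjacency matrix needed to estimate the labels~\cite{hs,schrammwein}. Computing an eigenvector by power iteration takes degree $O(\log n)$. The \emph{low-degree heuristic} asserts that if degree $O(\log n)$ fails, then so does every polynomial-time algorithm~\cite[Hypothesis 3.1]{survey}. The SBM is one of its founding examples. Sohn and Wein~\cite{sohnwein} proved that, with equal expected degrees, degree $n^{a}$ fails below the KS threshold for some $a>0$, while degree $O(\log n)$ succeeds above it (see also~\cite{hs}). Their lower bound needs \emph{all} nontrivial eigenvalues to be below the threshold, so it does not apply to a minority beside a detectable majority.

Here we show that infinitely many further phases lie between these two. We consider SBMs with fixed parameters and equal expected degrees. First, for interchangeable communities, the threshold of Li and Peel is exactly the threshold for logarithmic degree: on crossing it, the required degree jumps from order $\log n$ to at least order $\log^2 n$. Second, every power $\log^j n$ occurs as the exact order of the required degree, in models that repeated spectral clustering solves in polynomial time. The low-degree heuristic for estimation is therefore false in the sparse SBM, and it stays false if $\log n$ is replaced by any fixed power of $\log n$.

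The mechanism can be described informally. Two distant nodes are compared along paths of length about $\log n$. Below the eigenvalue threshold, the paths that wander through the majority add too much noise, and they must be discarded by testing the nodes along them. Each test costs degree about $\log n$. An algorithm runs the test once and stores the answer. A polynomial pays for it at each node of the path, so the degrees of successive rounds multiply. Our lower bounds show that no polynomial avoids this cost.

The heuristic is known to fail in other settings. There are counterexamples built from error-correcting codes~\cite{holmgren,bhjk,mao}, and one from robust subspace recovery~\cite{jia}. Closest in spirit is broadcasting on trees of growing depth, where belief propagation beats low-degree polynomials~\cite{koehler,huang}. Those degree gaps are larger than ours. What is new here, to our knowledge, is a failure in the SBM with fixed parameters, with matching bounds on the degree. Our algorithm uses the idea of removing the large clusters and starting again, which goes back to Ailon, Chen and Xu~\cite{ailon} (see also~\cite{mukherjee}). Our lower bounds build on the cumulant expansion of~\cite{schrammwein} and the latent-variable expansion of~\cite{sohnwein}. The new ingredient is a recursion that controls how many labels a polynomial can use at each scale. Our polynomial estimators extend the self-avoiding walks of~\cite{massoulie,mns,hs}.

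We begin by recalling the model and the low-degree framework. We then state the results and prove the lower bounds. Next we analyze repeated spectral clustering and compare it with polynomials, both for counting communities and in the model of Li and Peel. The appendices contain the graph counting and the constructions of the estimators.

\section{Detectability threshold and low-degree polynomials}\label{sec:model}
Fix a probability vector $\pi$ on $q$ labels and a symmetric $q\times q$ matrix $\Omega$, both with positive entries. The nodes $u=1,\dots,n$ receive independent labels $\psi_u\sim\pi$. Given the labels, the adjacency entries $A_e$ are independent Bernoulli variables with means $p_e=\Omega_e/n$, where $\Omega_e=\Omega_{\psi_u\psi_v}$ for $e=\{u,v\}$. We always assume a consistent average degree,
\begin{equation}\label{eq:deg}
 \sum_y\Omega_{xy}\pi_y=d\qquad\text{for every label }x .
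\end{equation}
The signal matrix is $Q=\Pi\Omega$, where $\Pi=\mathrm{diag}(\pi)$. Its largest eigenvalue is $d$. The model is above the KS threshold if some other eigenvalue has square greater than $d$.

A set $\calS$ of $q_s\ge2$ communities is \emph{interchangeable} if every permutation of $\calS$ preserves $\pi$ and $\Omega$. The minority communities of~\cite{lipeel} form such a set. Let $\rho=\pi(\calS)$, and let $c=\Omega_{xx}-\Omega_{xy}$ for distinct $x,y\in\calS$. The vectors supported on $\calS$ with zero sum are eigenvectors of $Q$ with eigenvalue
\begin{equation}
 \lambda=\rho c/q_s .
\end{equation}
The eigenvalue threshold for these contrasts is $\lambda^2=d$.

To resolve $\calS$ is to tell its communities apart. Put $Y_{xy}=\one\{x=y\}-1/q_s$ for $x,y\in\calS$, and $Y_{xy}=0$ otherwise. Our target is $Y=Y_{\psi_1\psi_2}$. It has conditional mean zero given the labels with $\calS$ merged into one group, so separating the minority from the majority does not count as success. Following~\cite{schrammwein,sohnwein}, define
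\begin{equation}
 \Corr_D(\calS)=\sup_{\deg f\le D}\frac{\E[f(A)Y]}{\sqrt{\E[f(A)^2]\,\E[Y^2]}} ,
\end{equation}
where $f$ ranges over real polynomials in the entries of $A$, with arbitrary coefficients. The least mean squared error at degree $D$ is $(1-\Corr_D^2)\E[Y^2]$.

We say that resolving $\calS$ \emph{requires degree} $\Theta(\log^j n)$ if there are constants $a,C>0$ such that, for large $n$, we have $\Corr_D\le n^{-a}$ when $D\le a\log^j n$ and $\Corr_D\ge a$ when $D\ge C\log^j n$.

Throughout, the model is fixed and $n$ is large. The constants $a$ and $C$ may depend on the model and may change from line to line. In all proofs, $D\ge1$ is at most a fixed power of $\log n$.

\section{Degree of resolving minority communities}

\subsection{Phase transitions for the degree}
Our first result holds in every model of Sec.~\ref{sec:model}, with no condition on the other eigenvalues.

\begin{theorem}\label{thm:threshold}
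Let $\calS$ be an interchangeable set with eigenvalue $\lambda$. There are constants $a,C>0$ such that, for large $n$:
\begin{itemize}
\item[(i)] $\Corr_D(\calS)\le n^{-a}$ for $D\le a\log n$.
\item[(ii)] If $\lambda^2>d$, then $\Corr_D(\calS)\ge a$ for $D\ge C\log n$.
\item[(iii)] If $\lambda^2<d$, then $\Corr_D(\calS)\le n^{-a}$ for $D\le a\log^2 n$.
\end{itemize}
\end{theorem}

Higher powers appear when the minority has a minority of its own. A \emph{ladder} with $k\ge2$ levels and ratio $\epsilon$ has the $2k$ labels $(j,\pm)$, $1\le j\le k$. The two communities of level $j$ share equally the mass
\begin{equation}
 \rho_j=(1-\epsilon)\epsilon^{j-1}\quad(j<k),\qquad \rho_k=\epsilon^{k-1}.
\end{equation}
Let $\phi_j$ equal $\pm1$ on $(j,\pm)$ and $0$ on the other labels, and set
\begin{equation}
 \Omega_{xy}=d+\sum_{j=1}^k c_j\phi_j(x)\phi_j(y).
\end{equation}
Thus $\Omega$ is $d+c_j$ within a community of level $j$, it is $d-c_j$ between the two communities of that level, and it is $d$ between different levels. Condition~\eqref{eq:deg} holds, and level $j$ is an interchangeable set $\calS_j$ with eigenvalue $\lambda_j=\rho_jc_j$.

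The subgraph induced by level $j$ has signal-to-noise ratio $K_j=\rho_jc_j^2/d$. In the whole network the ratio is only $\lambda_j^2/d=\rho_jK_j$. We use two conditions:
\begin{gather}
 0<c_1\le\dots\le c_k\le d/2,\qquad K_1\ge\dots\ge K_k\ge\epsilon^{-1/2},\label{eq:L1}\\
 K_2\le 1/(16\epsilon).\label{eq:L2}
\end{gather}
The first makes each level strong on its own. The second makes each level after the first weak while the previous level is still present. Both hold, for example, when $\epsilon\le1/256$, $d\ge4\epsilon^{-k}$ and every $K_j$ equals $\epsilon^{-1/2}$.

\begin{theorem}\label{thm:ladder}
For every $k\ge2$ and $\xi\in(0,1)$ there is $\epsilon_0>0$ with the following property. For every ladder with $\epsilon\le\epsilon_0$ that satisfies~\eqref{eq:L1}, there are constants $a,C>0$ such that, for large $n$ and $1\le j\le k$:
\begin{itemize}
\item[(i)] If~\eqref{eq:L2} also holds, then $\Corr_D(\calS_j)\le n^{-a}$ for $D\le a\log^j n$.
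\item[(ii)] $\Corr_D(\calS_j)\ge1-\xi$ for $D\ge C\log^j n$.
\item[(iii)] A polynomial-time algorithm, given the parameters, outputs $2k$ sets of nodes. With probability $1-o(1)$, and up to exchanging the two names within a level, each community $\mathcal C$ differs from its output set in at most $\xi|\mathcal C|$ nodes.
\end{itemize}
\end{theorem}

The rest of this section proves the lower bounds. Theorem~\ref{thm:ladder}(iii) is proved in Sec.~\ref{sec:alg}. Parts (ii) of the two theorems are proved in Appendices~\ref{app:path} and~\ref{app:cactus}.

\subsection{Label expansion of a polynomial}
We identify a graph $\alpha$ with its edge set. We write $V(\alpha)$ for the nodes that it covers, and $X^\alpha=\prod_{e\in\alpha}X_e$.

A function $g$ of independent labels has the orthogonal Efron--Stein decomposition $g=\sum_Sg^S$~\cite{efron}. The component $g^S$ depends only on the labels in $S$ and has mean zero in each of them. We say that $g$ has \emph{label degree} at most $s$ if it is a sum of functions of at most $s$ labels each. The symbol $\|g\|$ denotes the $L^2$ norm.

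Let $f$ have degree at most $D$, with $\E f^2=1$. We may take $f$ multilinear. Fix $0<\omega\le\frac12\min\Omega_{xy}$, with $\omega=d/4$ for ladders, and define the functions of the labels
\begin{equation}
 F_\gamma=(\omega/n)^{|\gamma|/2}\,(\partial^\gamma f)(p).
\end{equation}
In particular $F_\emptyset=\E[f\mid\psi]$. Expanding $f$ around $p$ gives
\begin{equation}\label{eq:parseval}
 \E f^2=\sum_\gamma\E\Big[(\partial^\gamma f)(p)^2\prod_{e\in\gamma}p_e(1-p_e)\Big],
\end{equation}
and therefore
\begin{equation}\label{eq:norms}
 \sum_\gamma\E F_\gamma^2\le1,\qquad \sum_\gamma\E\Big[F_\gamma^2\prod_{e\in\gamma}\frac{\Omega_e}{\omega}\Big]\le2 .
\end{equation}

We will condition on part of the labels, and each time we arrive at the following situation. The labels on a set $U$ are independent with a common law $\mu$, and $p=p^0+\sqrt{\omega/n}\,X$ with $p^0$ fixed. Here $X_{uv}=W(\psi_u,\psi_v)/\sqrt n$ for $u,v\in U$, and $X_{uv}=0$ otherwise. The fixed symmetric kernel $W$ satisfies
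\begin{equation}\label{eq:kernel}
 \sum_yW(x,y)\mu_y=0,\qquad |W^{(\ell)}(x,y)|\le\Lambda\theta^\ell\quad(\ell\ge1),
\end{equation}
where $W^{(\ell)}$ is its $\ell$-fold composition with respect to $\mu$, and $\Lambda\ge1$ and $\theta>0$ are constants. For nonzero $W$ we may always take $\theta=\max_x\sum_y|W(x,y)|\mu_y$.

For a nonempty set $S$, call $\alpha$ \emph{$S$-admissible} if $S\subseteq V(\alpha)$, every leaf of $\alpha$ is in $S$, and every component of $\alpha$ meets $S$. Let $\gamma$ share no edge with $\alpha$. A \emph{junction} is a node of $\alpha$ that lies in $S\cup V(\gamma)$ or has degree at least $3$ in $\alpha$. Cutting $\alpha$ at its junctions leaves paths, possibly closed, which we call \emph{threads}. Their number $h=h(S,\alpha,\gamma)\ge1$ satisfies
\begin{equation}\label{eq:h}
 |S|\le2h,\qquad |\alpha|\le|V(\alpha)|+h .
\end{equation}

\begin{lemma}\label{lem:main}
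In the situation above, let $G_\beta=\E F_\beta$. Below, $\alpha$ ranges over graphs on $U$ that share no edge with $\gamma$ and have $|\alpha|+|\gamma|\le D$.
\begin{itemize}
\item[(a)] $F_\gamma=\sum_\alpha r_\alpha G_{\gamma\cup\alpha}$, where $r_\alpha$ is a function of the labels on $V(\alpha)$ that does not depend on $f$, $p^0$ or $U$. For $S\ne\emptyset$, the component $r_\alpha^S$ vanishes unless $\alpha$ is $S$-admissible, and in that case $\|r_\alpha^S\|\le(2D\Lambda)^h(\theta/\sqrt n)^{|\alpha|}$.
\item[(b)] Fix $S$, $\gamma$, $h$ and $m\ge\max(1,|U|)$. The sum of $m^{-|\alpha|}$ over $S$-admissible $\alpha$ with $h$ threads is at most $(9D^3m^{-1/3})^h$.
\item[(c)] Suppose $|U|\le\sigma n$ for a constant $\sigma$, and put $\kappa=\max(1,\sigma\theta^2)$ and $t=n^{1/10}$. There are weights $\nu_\beta(I)\ge0$ on the subsets $I\subseteq V(\beta)$, depending only on $\beta$ and $D$ and of total mass at most $1$, such that for large $n$
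\begin{equation}\label{eq:key}
 \sum_\gamma\sum_{S\neq\emptyset}t^{|S|}\|F_\gamma^S\|^2\le\sum_\beta G_\beta^2\sum_{I\subseteq U}\nu_\beta(I)\,\kappa^{|I|}.
\end{equation}
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:lemma}. We keep $t=n^{1/10}$ from now on. We also need two elementary inequalities.

\begin{lemma}\label{lem:product}
Let $g$ be a function of $N$ independent labels.
\begin{itemize}
\item[(a)] Suppose that each label takes each of its values with probability at least $p_0$, and that $g$ has label degree at most $s$. Then $\|g\|_\infty^2\le(\eta p_0)^{-s}(1+\eta)^N\|g\|^2$ for $0<\eta\le1$.
\item[(b)] For $u\in I$, let $z_u$ be the indicator of an event of probability $\epsilon$ determined by label $u$. Then
\[
 \E\Big[g^2\prod_{u\in I}z_u\Big]\le(2\epsilon)^{|I|}\sum_S\epsilon^{-|S|}\|g^S\|^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Evaluation at a point is the inner product with the normalized indicator of that point. The $S$-component of this indicator has squared norm at most $p_0^{-|S|}$. Only $|S|\le s$ contributes, and for these sets $p_0^{-|S|}\le(\eta p_0)^{-s}\eta^{|S|}$. Sum over $S$ and apply Cauchy--Schwarz.

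(b) For one label, $\E[zg^2]\le2\epsilon(\E g)^2+2\,\mathrm{Var}\,g$. So $0\preceq z\preceq2\epsilon T$ as operators, where $T$ is $1$ on constants and $\epsilon^{-1}$ on their orthogonal complement. Take the tensor product of this inequality over $u\in I$ with the inequality $1\preceq T$ over $u\notin I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Apply Lemma~\ref{lem:main}(c) with no conditioning, so that $U$ contains all nodes and $W=(\Omega-d)/\sqrt\omega$. We have $|I|\le2D$ and $\sum_\beta G_\beta^2\le1$. Hence
\begin{equation}\label{eq:first}
 \sum_\gamma\sum_St^{|S|}\|F_\gamma^S\|^2\le C^D .
\end{equation}
The target $Y$ has mean zero in each of $\psi_1,\psi_2$, so
\[
 \E[fY]^2\le\|Y\|^2\,\|F_\emptyset^{\{1,2\}}\|^2\le\|Y\|^2\,C^Dt^{-2}.
\]
This proves the claim when $a$ is small.
\end{proof}

Inequality~\eqref{eq:first} remains useful when $D$ is much larger than $\log n$. It says that, up to an exponentially small error, the coefficients $F_\gamma$ have label degree $O(D/\log n)$.

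\subsection{Lower bound below the eigenvalue threshold}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}(iii)]
If $c=0$, then $\E[Y\mid A]=0$, so assume $c\ne0$. Fix $\eta\in(0,1]$ with $(1+\eta)\lambda^2\le d$.

\emph{Step 1: expansion within the minority.} Condition on the labels with $\calS$ merged, and let $U$ be the set of nodes with labels in $\calS$. Lemma~\ref{lem:main} applies with $\mu$ uniform on $\calS$ and
\[
 W(x,y)=cY_{xy}/\sqrt\omega,\qquad\theta=\frac{|c|}{q_s\sqrt\omega},\qquad\Lambda=q_s .
\]
Use part (a) with $\gamma=\emptyset$ and $S=\{1,2\}$, and then average over the conditioning. This gives
\[
 \E[fY]=\sum_\alpha m_\alpha\,\E\big[\one\{V(\alpha)\subseteq U\}F_\alpha\big],\qquad |m_\alpha|\le(2Dq_s)^h(\theta/\sqrt n)^{|\alpha|}.
\]
The sum is over $\{1,2\}$-admissible graphs on all $n$ nodes, and the numbers $m_\alpha$ are deterministic. With $g_\alpha=\E[F_\alpha\mid\psi_{V(\alpha)}]$, we obtain
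\begin{equation}\label{eq:step1}
 |\E[fY]|\le\sum_\alpha|m_\alpha|\,\rho^{|V(\alpha)|}\,\|g_\alpha\|_\infty .
\end{equation}

\emph{Step 2: a function of small label degree cannot concentrate on one labeling.} Define $\|g\|_\alpha^2=\E[g^2\prod_{e\in\alpha}\Omega_e/d]$. We claim that every function $g$ of $\psi_{V(\alpha)}$ with label degree at most $s$ satisfies
\begin{equation}\label{eq:remez}
 \|g\|_\infty\le C^{s+h}(1+\eta)^{|\alpha|/2}\|g\|_\alpha .
\end{equation}

Let $|g|$ be largest at $\psi^*$. Restrict the expectation in $\|g\|_\alpha^2$ to the event that the junction labels agree with $\psi^*$. There are at most $2h$ junctions, so this event has probability at least $C^{-h}$. By~\eqref{eq:deg}, $\Omega/d$ is a stochastic kernel with respect to $\pi$. Each thread therefore has total weight at least $\min\Omega_{xy}/d$, whatever its length. Hence $\|g\|_\alpha^2\ge C^{-h}\E'g^2$, where $\E'$ refers to the normalized weighted law of the remaining labels.

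The remaining nodes form disjoint paths. Color them alternately, and write $x$ and $y$ for the labels of the two color classes. Given either class, the labels of the other are independent, and they take each value with probability at least a constant $p_0$. Apply Lemma~\ref{lem:product}(a) twice: first to $x\mapsto g(x,y)$ given $y$, and then to $y\mapsto g(x^*,y)$ given $x$. The result is
\[
 \E'g(x,y)^2\ge(\eta p_0)^{2s}(1+\eta)^{-|\alpha|}g(x^*,y^*)^2 ,
\]
which proves~\eqref{eq:remez}.

\emph{Step 3: truncation and summation.} Put
\[
 b_\alpha^2=\E\Big[F_\alpha^2\prod_{e\in\alpha}\frac{\Omega_e}{\omega}\Big],\qquad e_\alpha^2=\sum_{|S|>s}\|F_\alpha^S\|^2 .
\]
By~\eqref{eq:norms} and~\eqref{eq:first}, $\sum b_\alpha^2\le2$ and $\sum e_\alpha^2\le C^Dt^{-s}$. Jensen's inequality gives $\|g_\alpha\|_\alpha\le(\omega/d)^{|\alpha|/2}b_\alpha$.

The part of $g_\alpha$ with $|S|>s$ has $L^2$ norm at most $e_\alpha$ and depends on at most $2D$ labels. Both its supremum norm and its $\alpha$-norm are therefore at most $C^De_\alpha$. Applying~\eqref{eq:remez} to the other part of $g_\alpha$ gives
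\[
 \|g_\alpha\|_\infty\le C^{s+h}\Big(\frac{(1+\eta)\omega}{d}\Big)^{|\alpha|/2}\big(b_\alpha+C_1^De_\alpha\big),
\]
with constants that do not depend on $s$. Choose $s=\lceil C_2D/\log n\rceil$, with $C_2$ so large that $C_1^{2D}\sum e_\alpha^2\le1$.

Insert this bound in~\eqref{eq:step1}. Use $\rho^{|V(\alpha)|}\le\rho^{|\alpha|-h}$, the identity $\rho^2\theta^2\omega=\lambda^2$, and Cauchy--Schwarz. Then apply Lemma~\ref{lem:main}(b) to the set of all nodes, with $m=n$:
\[
 \E[fY]^2\le C^s\sum_\alpha(CD^2)^h\Big(\frac{(1+\eta)\lambda^2}{dn}\Big)^{|\alpha|}\le C^s\sum_{h\ge1}(CD^5n^{-1/3})^h\le C^sn^{-3/10}.
\]
If $D\le a\log^2n$, then $s\le C_2a\log n+1$. The claim follows when $a$ is small.
\end{proof}

\subsection{Lower bound for the ladder}
\begin{proof}[Proof of Theorem~\ref{thm:ladder}(i)]
Let $U_j$ be the set of nodes of level at least $j$. Let $\calF_j$ record $U_j$ and the labels outside it. Given $\calF_j$, the labels on $U_j$ are independent and identically distributed. For $j<k$, each of these nodes belongs to $U_{j+1}$ with probability $\epsilon$. Define
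\begin{equation}
 \Phi_j(z)=\E\sum_\gamma\sum_{S\subseteq U_j}z^{|S|}\|F_\gamma^S\|^2 ,
\end{equation}
where the decomposition and the norms are conditional on $\calF_j$. By~\eqref{eq:norms} and~\eqref{eq:first}, $\Phi_j(1)\le1$ and $\Phi_1(t)\le C^D$. The main step is the recursion
\begin{equation}\label{eq:rec}
 \Phi_{j+1}(t)\le2+\Phi_j(1/\epsilon).
\end{equation}
It bounds a weight $n^{1/10}$ per label at one level by a constant weight per label at the previous level.

To prove~\eqref{eq:rec}, condition on $\calF_{j+1}$. Lemma~\ref{lem:main} applies with $U=U_{j+1}$ and
\[
 W(x,y)=\omega^{-1/2}\sum_{i>j}c_i\phi_i(x)\phi_i(y),\qquad
 \theta^2=\max_{i>j}\frac{(c_i\rho_i\epsilon^{-j})^2}{\omega}\le4K_2\epsilon^{-j}.
\]
On the event $|U_{j+1}|\le2\epsilon^jn$, condition~\eqref{eq:L2} gives $\kappa\le1/(2\epsilon)$.

Here $G_\beta=\E[F_\beta\mid\calF_{j+1}]$. Jensen's inequality, followed by Lemma~\ref{lem:product}(b) applied given $\calF_j$, shows that for every fixed set $I$
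\begin{equation}\label{eq:gain}
 \E\big[\one\{I\subseteq U_{j+1}\}G_\beta^2\big]\le\E\big[\one\{I\subseteq U_{j+1}\}F_\beta^2\big]\le(2\epsilon)^{|I|}\,\E\sum_{S\subseteq U_j}\epsilon^{-|S|}\|F_\beta^S\|^2 .
\end{equation}
The weights $\nu_\beta$ do not depend on $U_{j+1}$, and $2\epsilon\kappa\le1$. So the right side of~\eqref{eq:key} has expectation at most $\Phi_j(1/\epsilon)$. The terms with $S=\emptyset$ add at most $1$.

The event $|U_{j+1}|>2\epsilon^jn$ has probability at most $e^{-an}$. Each $F_\gamma$ has label degree at most $2D$, so Lemma~\ref{lem:product}(a) with $\eta=1/n$ gives $\sum_\gamma\|F_\gamma\|_\infty^2\le n^{CD}$. This event thus contributes at most $e^{-an}t^{2D}n^{CD}\le1$, and~\eqref{eq:rec} follows.

Since $\Phi_j(1)\le1$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
 \Phi_j(1/\epsilon)\le\Phi_j(t)^{\log(1/\epsilon)/\log t}.
\end{equation}
The exponent is of order $1/\log n$. By induction from~\eqref{eq:rec} and~\eqref{eq:holder},
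\begin{equation}\label{eq:phi}
 \Phi_j(t)\le\exp\Big(C+\frac{CD}{\log^{j-1}n}\Big).
\end{equation}

The target for $\calS_j$ is $Y=\frac12\phi_j(\psi_1)\phi_j(\psi_2)$. Given $\calF_j$, it either vanishes or has mean zero in each of $\psi_1,\psi_2$. Hence $\E[fY]^2\le\E[Y^2]\,\Phi_j(t)/t^2$. For $D\le a\log^jn$, the factor $\Phi_j(t)/t^2$ is at most $e^Cn^{Ca-1/5}$. This proves the claim when $a$ is small.
\end{proof}

\section{Resolving minority communities using repeated spectral clustering}\label{sec:alg}
The algorithm finds the largest remaining pair of communities, removes it, and repeats. Put $\eta=\xi/(2k)$, and fix disjoint sets $V_1,\dots,V_k$ of $\lfloor\eta n\rfloor$ nodes each. All nodes start out \emph{active}. Round $j=1,\dots,k$ has three steps.
\begin{enumerate}
\item Let $T_j$ be the set of active nodes in $V_j$. In the subgraph induced by $T_j$, delete all edges at nodes of degree above $3d|T_j|/n$. Let $A'$ be the resulting adjacency matrix.
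\item Let $y\in\{\pm1\}^{T_j}$ be the vector of signs of a top eigenvector of $M_j=A'-(d/n)\one\one^{\rm T}$.
\item For each active node $u\notin V_1\cup\dots\cup V_j$, compute $s_u=\sum_{v\in T_j}(A_{uv}-d/n)y_v$. If $|s_u|\ge\eta\lambda_j/2$, give $u$ the label $(j,\mathrm{sign}\,s_u)$ and make it inactive.
\end{enumerate}

We use the following result of Le, Levina and Vershynin~\cite[Theorem 2.1 and Remark 2.2]{llv}. Take a graph on $N\to\infty$ nodes with independent edges of probability at most $\Delta/N$, where $\Delta\ge1$. Delete all edges at nodes of degree above $2\Delta$. With probability $1-o(1)$, the new adjacency matrix satisfies $\|A'-\E A\|_{\rm op}\le C_0\sqrt\Delta$, for an absolute constant $C_0$.

\begin{proof}[Proof of Theorem~\ref{thm:ladder}(iii)]
Write $o_\epsilon(1)$ for quantities that tend to zero with $\epsilon$, for fixed $k$ and $\xi$, uniformly over ladders that satisfy~\eqref{eq:L1}. All statements below hold with probability $1-o(1)$. Round $j$ reads only pairs that no earlier round has read. Given the labels, its edges are therefore independent of the past.

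We show by induction that each round makes a wrong decision on at most $\epsilon^{k+1}n$ nodes. Suppose that this holds before round $j$. Then $T_j$ contains $(1+o_\epsilon(1))\eta\rho_jn$ nodes of level $j$. It contains at most $k\epsilon^{k+1}n$ nodes of earlier levels, and at most $2\eta\rho_in$ nodes of each level $i>j$. By~\eqref{eq:L1}, we have $c_i\le c_j$ for $i<j$, and $\lambda_i\le\sqrt{2\epsilon}\,\lambda_j$ for $i>j$. Therefore
\begin{equation}\label{eq:others}
 \frac{c_i}{n}\,\#\{v\in T_j\text{ of level }i\}=o_\epsilon(1)\,\eta\lambda_j\qquad(i\neq j).
\end{equation}

The cited result bounds the random part of $M_j$ by an absolute constant times $\sqrt{\eta\rho_jd}=\eta\lambda_j/\sqrt{\eta K_j}$. Let $\varphi=(\phi_j(\psi_v))_{v\in T_j}$. Together with~\eqref{eq:others}, we get
\begin{equation}\label{eq:M}
 \Big\|M_j-\frac{c_j}{n}\varphi\varphi^{\rm T}\Big\|_{\rm op}=o_\epsilon(1)\,\eta\lambda_j .
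\end{equation}
The rank-one term has norm $(1+o_\epsilon(1))\eta\lambda_j$. By the Davis--Kahan theorem, $y$ agrees with $\varphi$, up to a global sign, on all but an $o_\epsilon(1)$ fraction of the level-$j$ nodes of $T_j$. Take the global sign to be positive.

Given the labels and all edges read so far, the scores $s_u$ are independent. By~\eqref{eq:others}, the mean of $s_u$ is $(\phi_j(\psi_u)+o_\epsilon(1))\eta\lambda_j$. Its variance is at most $3\eta\rho_jd$. Since $\lambda_j\le\rho_jd/2$, Bernstein's inequality bounds the probability of a deviation of size $\eta\lambda_j/4$ by
\[
 2e^{-\eta K_j/100}\le\epsilon^{k+1}/2
\]
for small $\epsilon$. The law of large numbers completes the induction.

Finally, the sets $V_j$ together contain a fraction $\xi/2+o(1)$ of each community. The wrong decisions number at most $k\epsilon^{k+1}n$, which is an $o_\epsilon(1)$ fraction of the smallest community.
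\end{proof}

\section{Comparison of detection methods}
The separation between this algorithm and polynomials survives noise. Resampling each pair from a Bernoulli$(d/n)$ law with a fixed probability $\zeta<1$ multiplies every $c_j$ by $1-\zeta$. If all $K_j$ equal $\epsilon^{-3/4}$, with $\epsilon$ small and $d$ large, then Theorem~\ref{thm:ladder} applies both before and after the resampling. We now show that the separation also occurs for order selection, and in the model that motivated it.

\subsection{Order selection}
Li and Peel identify their phases by the number of communities that a method reports. The corresponding testing problem is to distinguish a ladder from its \emph{merged} version, in which $c_k$ is replaced by $0$ and there are $2k-1$ communities. Write $\E_0$ for expectation in the merged model. A bound $|\E f|\le C(\E_0f^2)^{1/2}$ on all low-degree $f$ is the standard evidence that no efficient test has vanishing error~\cite{rush,skeja}.

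\begin{theorem}\label{thm:test}
Fix $k\ge2$. Consider a ladder that satisfies~\eqref{eq:L1} and~\eqref{eq:L2}, with $\epsilon$ small enough in terms of $k$. Every polynomial $f$ of degree at most $\log^{k-1}n$ satisfies $|\E f|\le C(\E_0f^2)^{1/2}$. Nevertheless, a polynomial-time test distinguishes the ladder from its merged version with error probability $o(1)$.
\end{theorem}

\begin{proof}
For the test, run the algorithm of Sec.~\ref{sec:alg} and compare $\|M_k\|_{\rm op}$ with $\eta\lambda_k/2$. In the merged model, the analysis up to~\eqref{eq:M} is unchanged, except that the rank-one term is absent in round $k$.

For the bound, define $F$ and $\Phi_j$ in the merged model, with $\E_0f^2=1$. The proof of~\eqref{eq:phi} still applies for $j\le k-1$. With~\eqref{eq:holder}, it gives $\Phi_{k-1}(1/\epsilon)\le C$.

Taylor's formula gives $\E f=\sum_\alpha\E[X^\alpha F_\alpha]$, where $X_{uv}=c_k\phi_k(\psi_u)\phi_k(\psi_v)/\sqrt{\omega n}$. The functions $F_\alpha$ do not depend on the signs in level $k$. Averaging over these signs leaves only the graphs $\alpha$ on $U_k$ in which every node has even degree. By Cauchy--Schwarz,
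\[
 \E\big[\one\{V(\alpha)\subseteq U_k\}F_\alpha\big]^2\le\rho_k^{|V(\alpha)|}\,\E\big[\one\{V(\alpha)\subseteq U_k\}F_\alpha^2\big].
\]
Now~\eqref{eq:gain} and a second use of Cauchy--Schwarz give
\[
 (\E f)^2\le\Phi_{k-1}(1/\epsilon)\sum_{\alpha\text{ even},\,|\alpha|\le D}\Big(\frac{4K_k}{\rho_kn}\Big)^{|\alpha|}(2\epsilon\rho_k)^{|V(\alpha)|}.
\]

The last sum is at most the exponential of its restriction to nonempty connected graphs. A connected even graph with $\ell$ edges and $\ell-s$ nodes is determined by an Euler tour in which $s$ positions repeat an earlier node. There are at most $D^{2s}n^{\ell-s}$ such tours. The restricted sum is therefore at most
\[
 \sum_{\ell\ge3}(8\epsilon K_k)^\ell\sum_{s\ge0}\Big(\frac{D^2}{2\epsilon\rho_kn}\Big)^s ,
\]
which is bounded because $8\epsilon K_k\le1/2$.
\end{proof}

\subsection{Consistent average degree with four communities}
Take the consistent average degree model of~\cite{lipeel}, with independent labels, two majority communities, and two minority communities of total mass $\rho$. Its edge probability is $(d+c_0)/n$ within a community, $(d-c_0)/n$ between the two communities of the same class, and $d/n$ between the classes. Here $0<c_0<d$, and the minority eigenvalue is $\lambda=\rho c_0$.

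\begin{corollary}
There is $\rho_0>0$ such that the following holds in this model whenever $\rho\le\rho_0$ and $d\ge4/\rho^2$.
\begin{itemize}
\item If $\lambda^2/d>1$, resolving the minority requires degree $\Theta(\log n)$.
\item If $\sqrt\rho\le\lambda^2/d<1$, resolving the minority requires degree $\Theta(\log^2n)$. Two rounds of spectral clustering with known parameters recover every community up to an error of $1\%$ of its size, with probability $1-o(1)$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:threshold} gives the first case and the lower bound in the second. The model is a ladder with $k=2$, $\epsilon=\rho$ and $c_1=c_2=c_0$. In the second case, $c_0<\sqrt d/\rho\le d/2$ and $K_1\ge K_2=\lambda^2/(\rho d)\ge\rho^{-1/2}$. So~\eqref{eq:L1} holds, and parts (ii) and (iii) of Theorem~\ref{thm:ladder} apply with $\xi=1/100$.
\end{proof}

\section{Conclusion}
For interchangeable communities in sparse block models with equal expected degrees, the eigenvalue threshold of Li and Peel does not depend on a choice of matrix. It is the threshold for all polynomials of logarithmic degree. It need not be the threshold for efficient algorithms, which can succeed when $\lambda^2/d$ is arbitrarily small. In the ladders of Theorem~\ref{thm:ladder}, each further round of spectral clustering costs a polynomial one more factor of $\log n$ in degree. A polylogarithmic lower bound on the degree therefore does not, by itself, show that a block model is hard.

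Our lower bounds concern polynomials in mean square, and we have not analyzed belief propagation or the Bethe Hessian themselves. The results do not address the formal conjecture of Hopkins~\cite{hopkins}, which is about testing against a product measure. Three questions remain open: the critical case $\lambda^2=d$, the exact boundaries between the higher powers of $\log n$, and models with unequal expected degrees. It would be of particular interest to know whether, under~\eqref{eq:deg}, the exponent counts the successive instabilities through which belief propagation passes.

\begin{thebibliography}{99}
\bibitem{leskovec} J. Leskovec, K. J. Lang, A. Dasgupta, and M. W. Mahoney, Internet Math. \textbf{6}, 29 (2009).
\bibitem{holland} P. W. Holland, K. B. Laskey, and S. Leinhardt, Social Networks \textbf{5}, 109 (1983).
\bibitem{decelle} A. Decelle, F. Krzakala, C. Moore, and L. Zdeborov\'a, Phys. Rev. E \textbf{84}, 066106 (2011).
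\bibitem{massoulie} L. Massouli\'e, Community detection thresholds and the weak Ramanujan property, STOC (2014).
\bibitem{mns} E. Mossel, J. Neeman, and A. Sly, Combinatorica \textbf{38}, 665 (2018).
\bibitem{blm} C. Bordenave, M. Lelarge, and L. Massouli\'e, Ann. Probab. \textbf{46}, 1 (2018).
\bibitem{abbesandon} E. Abbe and C. Sandon, Comm. Pure Appl. Math. \textbf{71}, 1334 (2018).
\bibitem{lipeel} J. Li and L. Peel, Detectability of minority communities in networks, arXiv:2604.18565.
\bibitem{saade} A. Saade, F. Krzakala, and L. Zdeborov\'a, Spectral clustering of graphs with the Bethe Hessian, NIPS (2014).
\bibitem{dm1} D. Dong and T. McKenzie, The Bethe-Hessian down to the percolation threshold, arXiv:2608.16672.
\bibitem{dm2} D. Dong and T. McKenzie, Bethe Hessian recovery through the Kesten-Stigum regime, arXiv:2610.41802.
\bibitem{hs} S. B. Hopkins and D. Steurer, Efficient Bayesian estimation from few samples: community detection and related problems, FOCS (2017).
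\bibitem{schrammwein} T. Schramm and A. S. Wein, Computational barriers to estimation from low-degree polynomials, Ann. Statist. \textbf{50}, 1833 (2022).
\bibitem{survey} A. S. Wein, Computational complexity of statistics: new insights from low-degree polynomials, arXiv:2506.10748.
\bibitem{sohnwein} Y. Sohn and A. S. Wein, Sharp phase transitions in estimation with low-degree polynomials, arXiv:2502.14407.
\bibitem{holmgren} J. Holmgren and A. S. Wein, Counterexamples to the low-degree conjecture, arXiv:2004.08454.
\bibitem{bhjk} R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari, The quasi-polynomial low-degree conjecture is false, FOCS (2025).
\bibitem{mao} S. Mao, The polynomial-time low-degree conjecture is false, arXiv:2607.20318.
\bibitem{jia} H. Jia and A. Vijayaraghavan, Low-degree method fails to predict robust subspace recovery, arXiv:2603.02594.
\bibitem{koehler} F. Koehler and E. Mossel, Reconstruction on trees and low-degree polynomials, arXiv:2109.06915.
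\bibitem{huang} H. Huang and E. Mossel, Optimal low degree hardness for broadcasting on trees, preprint (2025).
\bibitem{ailon} N. Ailon, Y. Chen, and H. Xu, Breaking the small cluster barrier of graph clustering, ICML (2013).
\bibitem{mukherjee} C. S. Mukherjee, P. Peng, and J. Zhang, Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle, NeurIPS (2023).
\bibitem{efron} B. Efron and C. Stein, Ann. Statist. \textbf{9}, 586 (1981).
\bibitem{llv} C. M. Le, E. Levina, and R. Vershynin, Concentration and regularization of random graphs, Random Struct. Algorithms \textbf{51}, 538 (2017); arXiv:1506.00669.
\bibitem{rush} C. Rush, F. Skerman, A. S. Wein, and D. Yang, Is it easier to count communities than find them?, ITCS (2023).
\bibitem{skeja} A. Skeja, D. Guti\'errez Espinoza, F. Skerman, and A. S. Wein, Sharp low-degree thresholds for planted-vs-planted testing, arXiv:2606.05266.
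\bibitem{hopkins} S. B. Hopkins, \emph{Statistical Inference and the Sum of Squares Method}, Ph.D. thesis, Cornell University (2018).
\end{thebibliography}

\appendix

\section{Derivation of the label expansion}\label{app:lemma}
Here we prove Lemma~\ref{lem:main}.

\emph{Part (a).} Define operators on arrays indexed by graphs by $(L_eF)_\gamma=F_{\gamma\cup\{e\}}$ if $e\notin\gamma$, and $(L_eF)_\gamma=0$ otherwise. They commute, and $L_e^2=0$. Let $F^0$ be the array $F$ evaluated at $p^0$. Taylor's formula for a multilinear polynomial reads
\[
 F=\prod_e(1+X_eL_e)\,F^0 .
\]
Thus $G=MF^0$, where $M=\E\prod_e(1+X_eL_e)$. Since $M-1$ is nilpotent, $M$ is invertible, and $F=RG$ with
\[
 R=M^{-1}\prod_e(1+X_eL_e)=\sum_\alpha r_\alpha L^\alpha .
\]
Expanding $M^{-1}=\sum_{b\ge0}(1-M)^b$ gives
\begin{equation}\label{eq:r}
 r_\alpha=\sum_{b\ge0}(-1)^b\sum_{\alpha=\alpha_0\sqcup\alpha_1\sqcup\dots\sqcup\alpha_b}X^{\alpha_0}\prod_{i=1}^b\E X^{\alpha_i},
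\end{equation}
where $\alpha_1,\dots,\alpha_b$ are nonempty. This function depends only on the labels on $V(\alpha)$, so $r_\alpha^S=0$ unless $S\subseteq V(\alpha)$.

Suppose that $\alpha$ has a leaf $u\notin S$. In each term of~\eqref{eq:r}, $u$ is a leaf of exactly one part. By~\eqref{eq:kernel}, the average of that term over $\psi_u$ is zero. Hence $r_\alpha^S=0$.

Suppose next that a component $\alpha'$ of $\alpha$ misses $S$. To compute $r_\alpha$, we may set $L_e=0$ for all $e\notin\alpha$. By independence, $R$ then splits into a factor for $\alpha'$ and a factor for $\alpha\setminus\alpha'$. The first factor has mean $1$, so its coefficient $r_{\alpha'}$ has mean zero. Since $r_\alpha=r_{\alpha'}r_{\alpha\setminus\alpha'}$, we again get $r_\alpha^S=0$.

Now let $\alpha$ be $S$-admissible, with junction set $J\supseteq S$. Then $\|r_\alpha^S\|\le\|\E[r_\alpha\mid\psi_J]\|_\infty$. Take the conditional expectation of each term of~\eqref{eq:r}. If a thread is divided between parts, then some part has a leaf outside $J$, and the term vanishes. At most $(h+1)^h\le(2D)^h$ terms remain. In each of them, averaging over the interior of a thread of length $\ell$ produces $n^{-\ell/2}W^{(\ell)}$. Each term is therefore at most $\Lambda^h(\theta/\sqrt n)^{|\alpha|}$ in absolute value.

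\emph{Part (b).} If the sum is not empty, then $|S\cup V(\gamma)|\le2D$. A junction outside this set has degree at least $3$, so there are at most $2h/3\le D$ such junctions. Give them temporary names in $\{1,\dots,D\}$.

List the two ends and the length of each thread. There are at most $((3D)^2D)^h$ possible lists. Given the list, it remains to choose the $|\alpha|-h$ interior nodes and the temporarily named junctions. This can be done in at most $m^{|\alpha|-h/3}$ ways, and the bound follows.

\emph{Part (c).} Put $w=\kappa^{|\alpha|}n^{-3h/10}$, which depends on $(S,\alpha,\gamma)$. By part (a) and Cauchy--Schwarz,
\[
 \|F_\gamma^S\|^2\le\Big(\sum_\alpha\frac{\|r_\alpha^S\|^2}{w}\Big)\Big(\sum_\alpha w\,G_{\gamma\cup\alpha}^2\Big),
\]
with both sums over $S$-admissible $\alpha$. Since $\theta^2/(\kappa n)\le1/(\sigma n)$, part (b) with $m=\sigma n$ bounds the first factor by
\[
 \sum_{h\ge1}\big(36\Lambda^2D^5(\sigma n)^{-1/3}n^{3/10}\big)^h\le1 .
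\]
By~\eqref{eq:h}, for large $n$,
\[
 t^{|S|}w\le\kappa^{|V(\alpha)|}(\kappa n^{-1/10})^h\le\kappa^{|V(\alpha)|}(16D^2)^{-h}.
\]
Sum over $S$ and $\gamma$, and group the terms by $\beta=\gamma\cup\alpha$. This gives~\eqref{eq:key} with
\[
 \nu_\beta(I)=\sum_{(S,\alpha)}(16D^2)^{-h(S,\alpha,\beta\setminus\alpha)},
\]
where the sum is over pairs such that $\alpha\subseteq\beta$ is $S$-admissible and $V(\alpha)=I$.

It remains to bound the total mass of $\nu_\beta$. The interior nodes of a thread have degree $2$ in $\beta$. A thread is therefore determined by its first directed edge and its length, which leaves at most $2D^2$ choices. The set $S$ is a subset of the at most $2h$ thread ends. So at most $(8D^2)^h$ pairs have $h$ threads, and the total mass is at most $\sum_{h\ge1}2^{-h}=1$. \qed

\section{Sums over distinct nodes}\label{app:distinct}
Both of our estimators rely on cancellations between sums over distinct nodes. The next lemma turns these into sums over independent labels with slightly perturbed weights.

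\begin{lemma}\label{lem:distinct}
Fix labels for which every community size is within $n^{2/3}$ of its mean, and fix a set $V_0$ of polylogarithmically many nodes. There is a complex measure $\nu$ on $\{\pi'\in\mathbb C^q:\max_x|\pi'_x|\le1\}$, with mass $1$ and total variation $1+o(1)$, such that for all $m$ and $g$
\[
 n^{-m}\sum_{\substack{u_1,\dots,u_m\notin V_0\\ \text{distinct}}}g(\psi_{u_1},\dots,\psi_{u_m})=\int\sum_{x_1,\dots,x_m}g(x_1,\dots,x_m)\prod_{i=1}^m\pi'_{x_i}\,d\nu(\pi').
\]
The set where $\max_x|\pi'_x-\pi_x|>2n^{-1/4}$ carries total variation at most $e^{-a\sqrt n}$.
\end{lemma}

\begin{proof}
By Cauchy's formula, $N(N-1)\cdots(N-b+1)$ is the average of $w^b\cdot N!\,e^ww^{-N}$ over the circle $|w|=N$. At $w=Ne^{i\vartheta}$, Stirling's formula shows that the density $N!\,e^ww^{-N}$ has modulus
\[
 (1+o(1))\sqrt{2\pi N}\,e^{-N(1-\cos\vartheta)}.
\]
Its total variation is therefore $1+o(1)$. When $N$ is of order $n$, the arc $|\vartheta|>n^{-1/4}$ carries at most $e^{-a\sqrt n}$ of it. For each label $x$, apply this with $N$ equal to the number of nodes outside $V_0$ with that label, and put $\pi'_x=w/n$. Let $\nu$ be the product of the resulting measures.
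\end{proof}

The condition on the community sizes fails with probability at most $e^{-an^{1/3}}$. In the next two appendices, every sum has at most $\exp(\log^Cn)$ terms, each of size at most $\exp(\log^Cn)$. The exceptional labelings and the exceptional $\pi'$ therefore contribute $o(1)$ in total. We omit them, and take $\pi'=\pi+O(n^{-1/4})$.

\section{An estimator of logarithmic degree above the eigenvalue threshold}\label{app:path}
Here we prove Theorem~\ref{thm:threshold}(ii). Other eigenvalues may be larger than $\lambda$, so we combine paths of different lengths to filter them out.

Put $B=\Omega-d\one\one^{\rm T}$. The matrix $\Pi B$ is diagonalizable, and its eigenvalues are real and include $\lambda$. Choose $r\in(\sqrt d,|\lambda|)$ different from the modulus of every eigenvalue. Let
\[
 R(z)=\Big(\frac z\lambda\Big)^N\prod_{\mu\ne\lambda}\frac{z-\mu}{\lambda-\mu},
\]
where $\mu$ runs over the other eigenvalues of $\Pi B$, and the constant $N$ is so large that $|R|\le1/2$ on $|z|=r$. Put $m=\lceil\log_2n\rceil$ and $P(z)=zR(z)^m=\sum_\ell P_\ell z^\ell$. Define
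\[
 f=\sum_\ell P_\ell\,n^{1-\ell}\sum_\alpha\prod_{e\in\alpha}(nA_e-d),
\]
where $\alpha$ runs over the self-avoiding paths of length $\ell$ from node $1$ to node $2$ in the complete graph. The degree of $f$ is $O(\log n)$.

We bound $\E f^2$ by~\eqref{eq:parseval}. Only forests $\gamma$ contribute, and for a forest~\eqref{eq:deg} gives $\E p^\gamma=(d/n)^{|\gamma|}$.

Suppose first that $\gamma$ is a whole path from $1$ to $2$, with $g$ edges. Then $\partial^\gamma f=nP_g$, and Cauchy's estimate gives $|P_g|\le2^{-m}r^{1-g}$. These graphs contribute at most $n\sum_gP_g^2d^g=o(1)$.

Any other contributing $\gamma$ consists of a path from $1$ and a path from $2$, both possibly empty, and $\chi\ge0$ further paths. Let $g=|\gamma|$. To complete $\gamma$, we order and orient the further paths, in one of $2^\chi\chi!$ ways, and fill the $\chi+1$ gaps. Let $\Pi'=\mathrm{diag}(\pi')$. By Lemma~\ref{lem:distinct}, a gap of length $s\ge1$ between labels $x$ and $y$ has weight $n^{s-1}[B(\Pi'B)^{s-1}]_{xy}$. After summing over the gap lengths, each arrangement contributes to $(\partial^\gamma f)(p)$ the $\nu$-integral of
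\begin{equation}\label{eq:contour}
 \frac{n^{-\chi}}{2\pi i}\oint\frac{P(z)}{z^{g+1}}\prod_{b=0}^{\chi}H(z)_{x_by_b}\,dz,\qquad H(z)=B(z-\Pi'B)^{-1}.
\end{equation}
Here the contour is a large circle, and $x_b,y_b$ are the labels at the ends of gap $b$.

The eigenvalues of $\Pi'B$ lie within $O(n^{-1/4})$ of those of $\Pi B$. We may therefore replace the contour by three kinds of circles:
\begin{itemize}
\item the circle $|z|=r$;
\item a small fixed circle, on which $|R|\le1/2$, around each eigenvalue $\mu\ne\lambda$ with $|\mu|>r$;
\item the circle of radius $1/m$ around $\lambda$.
\end{itemize}
On all of them, $|z|\ge r$ and $P=O(1)$. On the last circle $H=O(m)$, and on the others $H=O(1)$. The last circle has length $O(1/m)$, so~\eqref{eq:contour} is at most $Cr^{-g}(Cm/n)^\chi$ in modulus.

There are at most $(g+1)^{\chi+1}n^{g+\chi}$ graphs $\gamma$ with given $g$ and $\chi$, and both $g$ and $\chi$ are $O(\log n)$. Hence
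\[
 \E f^2\le o(1)+C\sum_{g\ge0}(g+1)\Big(\frac d{r^2}\Big)^g\sum_{\chi\ge0}\Big(\frac{C\log^5n}{n}\Big)^\chi=O(1).
\]

Finally, take $\gamma=\emptyset$ in~\eqref{eq:contour}. Replacing $\Pi'$ by $\Pi$ changes $H$ by $O(m^2n^{-1/4})$ on the circles, so
\[
 \E[f\mid\psi]=[BR(\Pi B)^m]_{\psi_1\psi_2}+o(1).
\]
The columns of the matrix $(\pi_xY_{xy})$ lie in the $\lambda$-eigenspace of $\Pi B$, and $R(\lambda)=1$. Therefore $\E[fY]=\lambda\rho(1-1/q_s)+o(1)$. So $f$ or $-f$ has correlation with $Y$ bounded below by a positive constant. \qed

\section{An estimator of degree $O(\log^j n)$ for level $j$}\label{app:cactus}
Here we prove Theorem~\ref{thm:ladder}(ii). The estimator counts paths from node $1$ to node $2$. Long cycles attached to each vertex test whether it belongs to an earlier level, and cancel its contribution if it does. We assume $\epsilon\le1/5$.

\emph{Construction.} Put $\ell=\lceil\log_2n\rceil$ and $r=\lceil k\log_2(1/\rho_k)\rceil$. A \emph{petal of type $\tau$} is a cycle of length $\ell$ through one existing vertex, its \emph{base}, and $\ell-1$ new vertices. Its edges and its new vertices have type $\tau$.

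Start from a path of length $\ell$ with ends $1$ and $2$, called the \emph{stem}, whose vertices and edges have type $j$. Recursively, attach to each vertex of type $\tau$ exactly $r$ petals of each type in $\{1,\dots,\tau-1\}$. The resulting graph $H$ has $O(\log^jn)$ edges and maximum degree at most $\Delta=2kr$. The stem and the petals are its \emph{blocks}. A \emph{pruning} is a connected union of blocks that includes the stem. Define
\begin{equation}
 f=\sum_{H'}(-1)^{\#\{\text{petals of }H'\}}\sum_\iota\ \prod_{u\in V(H')\setminus\{1,2\}}\frac1{n\rho_{\tau(u)}}\prod_{e\in H'}\frac{nA_{\iota(e)}-d}{c_{\tau(e)}} .
\end{equation}
Here $H'$ runs over prunings, and $\iota$ runs over injections of $V(H')$ into the nodes that fix $1$ and $2$.

Write $nA_e-d=n(A_e-p_e)+(\Omega_e-d)$ and expand. This gives $f=\sum_{\Gamma\subseteq H}f_\Gamma$, where $f_\Gamma$ collects the terms that take the first summand on exactly the edges of $\Gamma$. Call the vertices of $V_\Gamma=V(\Gamma)\cup\{1,2\}$ \emph{pinned}. Then
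\begin{equation}\label{eq:fGamma}
 f_\Gamma=\sum_\iota Z_\Gamma(\iota)\prod_{u\in V_\Gamma\setminus\{1,2\}}\frac1{n\rho_{\tau(u)}}\prod_{e\in\Gamma}\frac{n(A-p)_{\iota(e)}}{c_{\tau(e)}} ,
\end{equation}
where $\iota$ now places only the pinned vertices. The factor $Z_\Gamma(\iota)$ is the sum of the remaining factors over prunings that contain $\Gamma$ and over placements of their other vertices. It is a function of the labels, and we evaluate it with Lemma~\ref{lem:distinct}.

\emph{The value of a petal.} Let $\rho'_i$ be the $\pi'$-mass of level $i$. The kernel $\Omega-d$ vanishes between different levels, and its signs cancel around a cycle. Consider a petal of type $\tau$ with a base of level $i$, such that neither it nor its descendants contain an edge of $\Gamma$. Summed over all choices of its descendants, it contributes $-z_\tau(i)$, where
\[
 z_\tau(i)=\Big(\frac{c_i}{c_\tau}\Big)^\ell\Big[\frac{\rho'_i}{\rho_\tau}\prod_{\tau'<\tau}(1-z_{\tau'}(i))^r\Big]^{\ell-1}.
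\]
We claim that
\begin{equation}\label{eq:z}
 z_\tau(i)=\one\{i=\tau\}+O(n^{-1/4}\log^Cn).
\end{equation}
This follows by induction on $\tau$. For $i=\tau$, the bracket is $1+O(n^{-1/4}\log^Cn)$. For $i<\tau$, it is $O(n^{-1/4}\log^Cn)$. For $i>\tau$, condition~\eqref{eq:L1} gives
\begin{equation}\label{eq:ratio}
 c_i/c_\tau\le(\rho_\tau/\rho_i)^{1/2}.
\end{equation}
In that case $c_i\rho_i/(c_\tau\rho_\tau)\le1/2$, and so $z_\tau(i)=O(1/n)$.

The same calculation on the stem gives
\begin{equation}\label{eq:main}
 f_\emptyset=\phi_j(\psi_1)\phi_j(\psi_2)+o(1)=2Y+o(1).
\end{equation}
Since $\|2Y\|=\rho_j$, it remains to show that the other terms have total norm small compared with $\rho_j$.

\emph{The norm of one term.} Let $\Gamma$ have $g\ge1$ edges, and let $\chi$ be the number of its components that avoid $1$ and $2$. Let $\mathrm{aut}(\Gamma)$ count its automorphisms that fix $1$ and $2$. Given the labels, two terms of~\eqref{eq:fGamma} are orthogonal unless they have the same image $\iota(\Gamma)$. An edge factor of type $\tau$ has conditional variance at most $2dn/c_\tau^2\le2\sqrt\epsilon\,n\rho_\tau$.

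Suppose that $|Z_\Gamma|\le\bar Z$, where $\bar Z$ depends only on the levels $i(u)$ of the pinned vertices. Bounding a sum of squares by the square of the sum, we get
\begin{equation}\label{eq:term}
 \E f_\Gamma^2\le\rho_j^2\,\mathrm{aut}(\Gamma)\,(2\sqrt\epsilon)^g\,N_\Gamma\,\Sigma_\Gamma^2,
\end{equation}
where
\[
 N_\Gamma=\frac{\prod_{e\in\Gamma}n\rho_{\tau(e)}}{\prod_{u\in V_\Gamma\setminus\{1,2\}}n\rho_{\tau(u)}},\qquad
 \Sigma_\Gamma=\sum_{\text{levels}}\bar Z\prod_{u\in V_\Gamma}\Big(\frac{\rho_{i(u)}}{\rho_{\tau(u)}}\Big)^{1/2}.
\]

We bound $N_\Gamma$ block by block, counting each vertex in the block that created it. A block contained in $\Gamma$ contributes at most $n\le2^\ell$. In any other block, the pinned vertices and the edges of $\Gamma$ form a forest. Each tree of this forest that avoids the base (or, in the stem, avoids $1$ and $2$) contributes $1/(n\rho_\tau)$, and the other trees contribute $1$. Each of the $\chi$ components supplies a tree of the first kind, namely the one containing any of its vertices of largest type. Hence
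\begin{equation}\label{eq:N}
 N_\Gamma\le2^g(n\rho_k)^{-\chi}.
\end{equation}

To bound $\Sigma_\Gamma$, let $H_\Gamma$ be the smallest pruning that contains $\Gamma$. It has at most $kg$ petals. Call a vertex \emph{crowded} if it is the base of at least $r$ of them. There are at most $kg/r$ crowded vertices.

Summing over the petals outside $H_\Gamma$ gives each vertex $u$ of $H_\Gamma$ a factor $1-z_{\tau'}(i(u))$ for each such petal of type $\tau'$ based at $u$. By~\eqref{eq:z}, the product of these factors has modulus at most $1+n^{-1/5}$. It has modulus at most $n^{-1/5}$ if $i(u)<\tau(u)$ and $u$ is not crowded. Put $w_u=n^{-1/5}$ in that case, and $w_u=1$ otherwise. We may then take
\[
 \bar Z=2\sum\ \prod_{u\in V(H_\Gamma)\setminus V_\Gamma}\frac{\rho_{i(u)}}{\rho_{\tau(u)}}\prod_{u\in V(H_\Gamma)}w_u\prod_{e\in H_\Gamma\setminus\Gamma}\frac{c_{i(e)}}{c_{\tau(e)}} .
\]
The sum is over levels of the unpinned vertices such that the two ends of each edge $e\in H_\Gamma\setminus\Gamma$ have a common level $i(e)$.

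Removing $\Gamma$ from $H_\Gamma$ leaves at most $g+1$ components. So $\Sigma_\Gamma$ is twice a sum of at most $k^{g+1}$ products. We bound the factors of one product in four groups.
\begin{itemize}
\item Set aside one edge from each petal of $H_\Gamma$ that has no edge in $\Gamma$. Such a petal has one of the $\chi$ components entirely among its descendants, so there are at most $k\chi$ of them. Each edge set aside contributes at most $1/\rho_k$.
\item In each block, the remaining edges outside $\Gamma$ form a forest. They can therefore be matched to distinct endpoints other than the base. By~\eqref{eq:ratio}, an edge with $i>\tau$ and its matched endpoint together contribute at most $1$.
\item A vertex with $i<\tau$ contributes at most $w_u/\rho_k$. This is at most $1$ unless the vertex is crowded.
\item All other edges have $i\le\tau$, and all other vertices have $i\ge\tau$. Each contributes at most $1$.
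\end{itemize}
By the choice of $r$, it follows that
\begin{equation}\label{eq:Sigma}
 \Sigma_\Gamma\le2k^{g+1}\rho_k^{-kg/r-k\chi}\le2k\,(2k)^g\rho_k^{-k\chi}.
\end{equation}

\emph{Summation.} An automorphism is determined by the image of one vertex in each of the $\chi$ components and by its choices along a spanning forest. So $\mathrm{aut}(\Gamma)\le\Delta^g|V(H)|^\chi$.

To specify $\Gamma$, choose one vertex in each of the $\chi$ components, and divide the $g$ edges among these vertices and the vertices $1$ and $2$. Then trace each component by a walk that uses each of its edges twice. This shows that at most $2(2|V(H)|)^\chi(2\Delta^2)^g$ sets $\Gamma$ have given values of $g$ and $\chi$. Combining these counts with~\eqref{eq:term}--\eqref{eq:Sigma} gives
\[
 \sum_{\Gamma\ne\emptyset}\|f_\Gamma\|\le o(1)+4k\rho_j\sum_{g\ge1}\big(8k\Delta^{5/2}\epsilon^{1/4}\big)^g\sum_{\chi\ge0}\Big(\frac{\log^Cn}{\sqrt n}\Big)^\chi .
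\]
Since $\Delta=O(k^3\log(1/\epsilon))$, the right side is at most $\xi\rho_j/2$ when $\epsilon\le\epsilon_0(k,\xi)$ and $n$ is large. With~\eqref{eq:main}, this gives $\|f-2Y\|\le\xi\|2Y\|$. The correlation of $f$ with $Y$ is therefore at least $\sqrt{1-\xi^2}\ge1-\xi$. \qed

\end{document}
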